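\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Probe}{\textsc{Probe}}
\allowdisplaybreaks

\title{Logarithmic Regret Separates Bellman Rank from\\ Bellman Eluder Dimension and Bilinear Classes}
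\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Bellman rank, low Bellman eluder dimension and bilinear structure are three standard conditions for reinforcement learning (RL) with general function approximation, and they give similar worst-case sample complexities. We show that they behave very differently when the optimal action-value function has a sub-optimality gap $\Delta$. Let $K$ be the number of episodes, $H$ the horizon, and $\cF$ a class containing $Q^*$. Under $Q$-type Bellman rank $d$, we give an algorithm with regret $\tilde O(d^2H^4/\Delta+d^2H^4\log|\cF|)$, which is polylogarithmic in $K$. It needs no Bellman completeness and no bound on an eluder dimension or disagreement coefficient. It needs optimal actions to be unique or $\Delta$ to be known, and we prove that this requirement cannot be dropped. Under low Bellman eluder dimension, logarithmic regret is impossible: we prove upper and lower bounds showing that the optimal rate with a known constant gap is $K^{1/4}$. For bilinear classes, the regret can be $\Omega(\sqrt K)$ despite a constant gap. To our knowledge, this is the first logarithmic regret bound in terms of Bellman rank and the action gap, and the first separation of this kind.
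\end{abstract}

\section{Introduction}

When the state space is large, an RL agent has to generalize through a class $\cF$ of candidate action-value functions. Knowing that $\cF$ contains the optimal one is not enough for efficient learning, so the theory has looked for additional structure. The first general condition was low \emph{Bellman rank} \citep{jiang2017}, which asks that the matrix of average Bellman errors have small rank. It was later relaxed in two directions. The \emph{Bellman eluder dimension} \citep{jin2021} replaces rank by a sequential notion of independence. \emph{Bilinear classes} \citep{du2021} keep the rank but replace the Bellman error by a more general discrepancy. Under each condition an $\epsilon$-optimal policy can be learned from $\mathrm{poly}(d,H,\log|\cF|)/\epsilon^2$ episodes, where $d$ is the relevant dimension.

A separate line of work shows that regret can fall from $\sqrt K$ to $\log K$ when every sub-optimal action loses at least $\Delta$. For linear MDPs this is due to \citet{he2021}. Their idea is to run the usual analysis only on the episodes in which a mistake was made. If there are $n$ such episodes, their total error is at least $n\Delta$ and at most of order $\sqrt n$, which bounds $n$. The argument needs a value estimate that is optimistic at the state where the mistake occurs. \citet{papini2021} observed that this already blocks it for the standard algorithm under linear Bellman completeness. The three conditions above offer even less, since they constrain only averages over whole policies. This leads to the question we study:

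\begin{center}
\emph{Which structural conditions for general function approximation\\ turn a sub-optimality gap into logarithmic regret?}
\end{center}

By logarithmic regret we mean a bound polynomial in $d$, $H$, $\log|\cF|$, $1/\Delta$ and $\log K$. Table~\ref{tab} gives the answer: Bellman rank suffices, and neither of its relaxations does.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Structure & Dependence on $K$ with a known constant gap & Result\\
\midrule
$Q$-type Bellman rank & polylogarithmic & Theorem~\ref{thm:rank}\\
Bellman eluder dimension & $\tilde\Theta(K^{1/4})$ & Theorems~\ref{thm:be} and~\ref{thm:lower}(a)\\
On-policy bilinear class & $\Omega(\sqrt K)$ & Theorem~\ref{thm:lower}(b)\\
\bottomrule
\end{tabular}
\caption{Regret up to factors polynomial in $d$, $H$ and $\log|\cF|$.}\label{tab}
\end{table}

The logarithmic bound comes from applying the counting idea of \citet{he2021} to a subsequence that the agent can observe. We play two greedy policies at random and keep only the episodes in which they \emph{disagree}. If optimal actions are unique, each such episode contains a mistake with probability at least $1/2$. Moreover, these episodes alone suffice to estimate the difference between two rows of the Bellman error matrix, so the noise scales with the square root of their number. Differences of rows stay in the row space, and therefore low rank limits how many comparisons are needed. Low eluder dimension is not preserved by taking differences, and this is the source of the rate $K^{1/4}$.

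\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\ind\{\cdot\}$ is the indicator function. Logarithms are natural unless marked otherwise. The letter $C$ without a subscript denotes an absolute constant. The notation $\tilde O$ suppresses logarithms of $K,d,H,1/\Delta$ and $1/\delta$, but not $\log|\cF|$. The relative entropy between Bernoulli laws is $\mathrm{kl}(\cdot,\cdot)$.

\section{Related Work}

\noindent\textbf{General function approximation.} \citet{jiang2017} introduced Bellman rank, in the form now called $V$-type, and \citet{dong2020} obtained $\sqrt K$ regret for it with finitely many actions. The $Q$-type rank used here appears in \citet{du2021} and \citet{jin2021}. The latter prove $\sqrt K$ regret for low Bellman eluder dimension under Bellman completeness. Without completeness, \citet{liu2025} obtain $K^{2/3}$ regret for on-policy bilinear classes. These bounds do not improve with an action gap. A PAC guarantee does give logarithmic regret in terms of the gap between the values of \emph{policies}, but rarely visited states make that gap arbitrarily smaller than $\Delta$.

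\noindent\textbf{Gap-dependent regret.} Tabular bounds are given by \citet{simchowitz2019} and \citet{dann2021}, among others. For linear MDPs, \citet{he2021} prove $\tilde O(d^3H^5/\Delta)$, and \citet{zhang2026} obtain $\tilde O(d^2H^3/\Delta+d^6H^5)$. Under linear Bellman completeness, \citet{papini2021} prove constant regret with an extra spanning condition on the features. They ask whether the algorithm of \citet{zanette2020} has logarithmic regret without it. For nonlinear classes, the closest result is that of \citet{velegkas2022}. They assume that the class has small pointwise eluder dimension and contains the Bellman backup of \emph{every} bounded function. \citet{foster2021} treat contextual bandits and block MDPs in terms of disagreement coefficients, and show that a gap alone is insufficient. Our lower bounds start from their device of hiding a good action in one of many rare states.

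\noindent\textbf{Related techniques.} That the variance of a comparison is controlled by the probability of disagreement is classical in classification \citep{mammen1999}. In RL, \citet{dann2021} and \citet{zhang2026} localize at the first mistake of an episode, and \citet{narang2024} estimate differences between policies in tabular MDPs. Learning from total episode rewards with general function classes is studied by \citet{chen2025}. Our bound on the number of eliminations is a variant of the volumetric argument of \citet{jiang2017}.

\section{Preliminaries}

An episodic MDP has a state space $\cS$, a finite ordered action set $\cA$, a horizon $H$, transition kernels $P_h$, and possibly random rewards $r_h\in[0,1]$. Initial states are drawn independently from a fixed unknown distribution. We write $Q_h^\pi$ for the action-value function of a policy $\pi:\cS\times[H]\to\cA$, and $Q_h^*,V_h^*$ for the optimal value functions. The return of a trajectory $\tau$ is $R(\tau)=\sum_h r_h$. Let $J(\pi)$ be its mean under $\pi$, and let $J^*=\max_\pi J(\pi)$. Before episode $k$ the agent chooses a policy $\pi_k$, possibly at random, and
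\[
\Reg(K)=\sum_{k=1}^K\big(J^*-J(\pi_k)\big).
\]

The agent is given a class $\cF$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\cS\times\cA\to[0,H]$. Let $\cN$ be its covering number at scale $1/K$ in the supremum norm, so that $\cN\le|\cF|$. If $\cF$ is uncountable, we assume that the selections made by the algorithm are measurable.

\begin{assumption}\label{as:real}
$Q^*\in\cF$.
\end{assumption}

For $f\in\cF$ put $V_h^f(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$. The greedy policy $\pi_f$ takes the smallest maximizing action. We write $\PP_f$, $\EE_f$ and $J(f)$ for its trajectory law, expectation and value, and $\pi^*=\pi_{Q^*}$. The \emph{average Bellman error} of $u\in\cF$ under $\pi_f$ is
\[
\cE_h(f,u)=\EE_f[\zeta_h^u],\qquad \zeta_h^u=u_h(s_h,a_h)-r_h-V^u_{h+1}(s_{h+1}).
\]
The Bellman optimality equation gives $\cE_h(f,Q^*)=0$.

\begin{definition}[Gaps]
Let $\gap_h^u(s,a)=V_h^u(s)-u_h(s,a)$ and $\gap_h=\gap_h^{Q^*}$. The infimum of the nonzero values of $\gap_h(s,a)$ is $\gap_{\min}$. The \emph{margin function} is
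\[
\mu(z)=\PP_{Q^*}\big(\gap_h(s_h,a)<z\text{ for some }h\text{ and some }a\ne\pi^*(s_h,h)\big).
\]
The class $\cF$ is \emph{$\Delta$-separated} if no $\gap_h^u(s,a)$ with $u\in\cF$ lies in $(0,\Delta)$.
\end{definition}

\begin{remark}\label{rem:gap}
We use a gap in two ways. If optimal actions are unique, then $\mu(\gap_{\min})=0$. Note that $\mu$ involves only the states visited by $\pi^*$. Alternatively, if the agent knows some $\Delta\le\gap_{\min}$, it can make $\cF$ $\Delta$-separated by deleting the offending functions. This keeps $Q^*$, increases none of the complexity measures in our upper bounds, and allows arbitrary ties.
\end{remark}

Two statistics of a trajectory will be used throughout:
\[
C_u(\tau)=\sum_{h=1}^H\gap_h^u(s_h,a_h)\in[0,H^2],\qquad
I_{f,g}(\tau)=\ind\{\pi_f(s_h,h)\neq\pi_g(s_h,h)\text{ for some }h\}.
\]
Both can be computed without seeing rewards. Let $G(f,u)=\EE_f[C_u]$, the regret that $u$ attributes to $\pi_f$, and let $p(f,g)=\EE_f[I_{f,g}]$.

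\section{RL with Low Bellman Rank}

\begin{assumption}\label{as:rank}
For each $h\in[H]$, the matrix $(\cE_h(f,u))_{f,u\in\cF}$ has rank at most $d$, where $d\ge1$ is known.
\end{assumption}

The factors of this matrix are unknown to the agent, and we need no bound on their norms.

\begin{remark}\label{rem:examples}
Let $\phi(s,a),\psi(s)\in\RR^d$ be known features. Under linear Bellman completeness, and in particular in linear MDPs, the $[0,H]$-valued linear functions of $\phi$ have Bellman rank at most $d$. In the linear $Q^*/V^*$ model, $Q_h^*$ is linear in $\phi$ and $V_h^*$ is linear in $\psi$. There, the subclass with $V_h^f$ linear in $\psi$ has rank at most $2d$ \citep{du2021}. In both cases $\log\cN=\tilde O(dH)$. If the state-action distributions of the greedy policies span a $d$-dimensional space at each step, then the rank is at most $d$ however nonlinear $\cF$ is.
\end{remark}

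\subsection{Algorithm}

Algorithm~\ref{alg:duel} keeps a set $\cV$ of surviving functions and works in stages. It halts when $K$ episodes have been played. Its parameters are
\[
\ell=\log(6K^2/\delta),\quad L=\ell+\log\cN,\quad B=H^2L,\quad D=dH,\quad \kappa=216\sqrt D.
\]
It uses the following subroutine.

\begin{quote}
$\Probe(f,n)$: Run $\pi_f$ for at most $n$ episodes. If after $t$ episodes some $u\in\cV$ has $\sum_{i\le t}C_u(\tau_i)\ge18B$, stop and return $(u,t)$. If this never happens, return nothing.
\end{quote}

A stage first looks for a pair $(f,g)$ such that $g$ attributes regret at least $\gamma$ to $\pi_f$, while no survivor attributes much more than $\gamma$ to either policy. It then plays a \emph{duel} between the two. For $u=Q^*$, the mean of $R+C_u$ is the same under every policy. The stage removes each $u$ for which the duel contradicts this.

\begin{algorithm}[t]
\caption{Elimination by Duels}\label{alg:duel}
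\begin{algorithmic}[1]
\STATE $\cV\leftarrow\cF$
\FOR{stage $j=1,2,\dots$}
\STATE Pick any $f\in\cV$ and set $(g,n)\leftarrow\Probe(f,\infty)$
\WHILE{$\Probe(g,\lfloor n/2\rfloor)$ returns a pair $(u,t)$}
\STATE $(f,g,n)\leftarrow(g,u,t)$
\ENDWHILE
\STATE $\gamma\leftarrow6B/n$ and $t\leftarrow0$
\REPEAT
\STATE $t\leftarrow t+1$; draw $\sigma_t\in\{\pm1\}$ uniformly
\STATE Run $\pi_f$ if $\sigma_t=1$ and $\pi_g$ otherwise, obtaining $\tau_t$
\STATE $I_t\leftarrow I_{f,g}(\tau_t)$ and $N_t\leftarrow\sum_{i\le t}I_i$
\UNTIL{$t\gamma\ge\max\{\kappa^2B,\ \kappa H\sqrt{\ell N_t}\}$}
\STATE $Z(u)\leftarrow2\sum_{i\le t}\sigma_iI_i\big(R(\tau_i)+C_u(\tau_i)\big)$ for $u\in\cV$
\STATE $\cV\leftarrow\{u\in\cV:|Z(u)|\le18t\gamma/\kappa\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:rank}
Let Assumptions~\ref{as:real} and~\ref{as:rank} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $z\in(0,\infty]$ and with $\mu=\mu(z)$, Algorithm~\ref{alg:duel} satisfies
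\begin{equation}\label{eq:main}
\Reg(K)\le C\bigg(\frac{d^2H^4\ell\iota}{z}+dH^2\sqrt{\mu K\ell\iota}+dH^3(dH+\ell)L\iota\bigg),
\end{equation}
where $\iota=\log\big(6dH(1+\mu K+80H^2/z)\big)$. If $\cF$ is $\Delta$-separated, then \eqref{eq:main} also holds with $z=\Delta$ and $\mu=0$.
\end{theorem}

\begin{remark}
Take $\delta=1/K$. In either situation of Remark~\ref{rem:gap}, with $\Delta=\gap_{\min}$ in the first,
\[
\EE[\Reg(K)]=\tilde O\big(d^2H^4/\Delta+d^2H^4(1+\log\cN)\big).
\]
Here $\iota$ does not depend on $K$. The term in $1/\Delta$ therefore carries a single factor $\log K$, and it does not involve the size of $\cF$. For the linear models of Remark~\ref{rem:examples} the bound is $\tilde O(d^2H^4/\Delta+d^3H^5)$. This gives logarithmic regret in the setting considered by \citet{papini2021}, though by a different algorithm from the one they ask about. For linear MDPs alone, the leading term of \citet{zhang2026} is smaller by a factor $H$.
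\end{remark}

\begin{remark}
The algorithm does not know $z$. If $\mu(z)=O(z^\alpha)$, the choice $z=K^{-1/(2+\alpha)}$ gives the rate $K^{1/(2+\alpha)}$. With no assumption on gaps, $z=\infty$ gives the rate $\sqrt K$. Also, the algorithm never uses individual rewards. It reads only total returns, and only in duel episodes with $I_t=1$.
\end{remark}

In linear MDPs, one algorithm handles ties and an unknown gap together \citep{he2021}. Under low Bellman rank this is impossible.

\begin{theorem}\label{thm:ties}
For each $K\ge2^{21}$ there are a class with $|\cF|\le K$ and a family of MDPs with $H=|\cA|=2$, all satisfying Assumptions~\ref{as:real} and~\ref{as:rank} with $d=2$, such that every algorithm has
\[
\EE[\Reg(K)]=\Omega\big(K^{1/3}/\gap_{\min}\big)
\]
on some MDP of the family, where $\gap_{\min}$ is the minimal gap of that MDP.
\end{theorem}

\section{RL beyond Low Bellman Rank}

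We now turn to the two relaxations. The first is the $Q$-type Bellman eluder dimension of \citet{jin2021}, taken with respect to the distributions of greedy policies.

\begin{definition}\label{def:be}
The \emph{Bellman eluder dimension at scale $\epsilon$} is the largest $n$ for which there are $h\in[H]$, $\epsilon'\ge\epsilon$ and pairs $(f^1,u^1),\dots,(f^n,u^n)\in\cF^2$ with
\[
\sum_{i<j}\cE_h(f^i,u^j)^2\le\epsilon'^2<\cE_h(f^j,u^j)^2\qquad\text{for all }j\in[n].
\]
\end{definition}

\begin{definition}[\citealp{du2021}]\label{def:bilinear}
The MDP and $\cF$ form an \emph{on-policy bilinear class} of dimension $d$ if there are known functions $\mathrm{disc}_f$ and maps $X_h,W_h:\cF\to\RR^d$ such that, for all $f,u\in\cF$ and $h\in[H]$,
\begin{align*}
|\cE_h(f,f)|&\le|\langle W_h(f)-W_h(Q^*),X_h(f)\rangle|,\\
\big|\EE_f[\mathrm{disc}_f(s_h,a_h,r_h,s_{h+1};u)]\big|&=|\langle W_h(u)-W_h(Q^*),X_h(f)\rangle|.
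\end{align*}
\end{definition}

\begin{assumption}\label{as:be}
The class $\cF$ is finite and $\Delta$-separated, and its Bellman eluder dimension at scale $\Delta/(100HK)$ is at most $d$. The number $\Delta\in(0,1]$ and the integer $d\ge1$ are known.
\end{assumption}

\subsection{Algorithm}

Algorithm~\ref{alg:anchor} halves, in each phase, a bound $\rho$ on the disagreement between survivors. Its parameters are
\[
L'=\log\frac{8HK|\cF|^2}{\delta},\quad \omega=\frac{\Delta\rho}{400H\sqrt d},\quad
n_0=\Big\lceil\frac{1000H^2L'\rho^{2/3}}{\omega^2}\Big\rceil,\quad
n_1=\Big\lceil\frac{1000H^2L'\rho}{\omega^2}\Big\rceil .
\]
A phase fixes an \emph{anchor} $f^0$ and splits each Bellman error into an offset $\cE_h(f^0,u)$ and a relative part
\[
\Phi_h(f,u)=\cE_h(f,u)-\cE_h(f^0,u).
\]
Write $\hat\EE_0$ for the average over the anchor's episodes and $\hat\EE_f$ for the average over the current block of $\pi_f$. The algorithm uses the estimates
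\begin{align*}
\hat b_h(u)&=\hat\EE_0[\zeta_h^u],&
\mathrm{loss}_h(u)&=\hat\EE_0\Big[\big(u_h(s_h,a_h)-\textstyle\sum_{h'\ge h}r_{h'}\big)^2\Big],\\
\hat p(f,u)&=\hat\EE_f[I_{f,u}],&
\hat\Phi_h(f,u)&=\hat\EE_f[I_{f,f^0}\zeta_h^u]-\hat\EE_0[I_{f,f^0}\zeta_h^u].
\end{align*}
Relative parts are cheap to measure. However, the eluder dimension limits their independence only among functions whose offset is near zero, and locating zero to accuracy $\omega$ is too expensive. We therefore sort the functions into about $\rho^{-1/3}$ bins by estimated offset. A bin that produces more than $d$ refuted functions cannot be the bin of $Q^*$, and is discarded whole.

\begin{algorithm}[t]
\caption{Anchored Elimination}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE $\cV\leftarrow\cF$
\FOR{$\rho=1,1/2,1/4,\dots$}
\STATE Pick $f^0\in\cV$ and run $\pi_{f^0}$ for $n_0$ episodes
\STATE Keep those $u\in\cV$ that satisfy, for all $h$, both $|\hat b_h(u)|\le\omega\rho^{-1/3}$ and $\mathrm{loss}_h(u)\le\min_{v\in\cV}\mathrm{loss}_h(v)+4H^2\rho$\label{line:filter}
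\STATE Set $\bin_h(u)=(h,\lfloor\hat b_h(u)/\omega\rfloor)$; all bins start without marks
\LOOP
\STATE Pick $f\in\cV$ and run $\pi_f$ for $n_1$ episodes
\STATE If $\hat p(f,u)\le3\rho/16$ for all $u\in\cV$, end the phase
\STATE Pick $g\in\cV$ with $\hat p(f,g)>3\rho/16$ and run $\pi_g$ for $n_1$ episodes
\STATE Let $(h,v,w)\in[H]\times\{f,g\}^2$ maximize $|\hat\Phi_h(v,w)|$, and add a mark to $\bin_h(w)$
\STATE Remove every $u$ with $\max_{h'}\max\{|\hat\Phi_{h'}(f,u)|,|\hat\Phi_{h'}(g,u)|\}>\omega$\label{line:test}
\STATE If $\bin_h(w)$ has $d+1$ marks, remove every $u$ with $\bin_h(u)=\bin_h(w)$\label{line:bin}
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:be}
Let Assumptions~\ref{as:real} and~\ref{as:be} hold. With probability at least $1-\delta$, Algorithm~\ref{alg:anchor} satisfies
\[
\Reg(K)\le CH\bigg(\frac{d^2H^5L'}{\Delta^2}\bigg)^{3/4}K^{1/4}.
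\]
\end{theorem}

The next theorem shows that the exponent $1/4$ is optimal, and that bilinear classes are harder still.

\begin{theorem}\label{thm:lower}
Let $K\ge16$. In each case below there are a class with $|\cF|\le K$ and a family of MDPs with $H=1$ and $|\cA|=2$. Every MDP of the family has $Q^*\in\cF$, unique optimal actions and $\gap_{\min}=1/4$.
\begin{enumerate}
\item[(a)] Every MDP has Bellman eluder dimension at most $9$ at all scales, and every algorithm has $\EE[\Reg(K)]\ge\lfloor K^{1/4}\rfloor/500$ on one of them.
\item[(b)] Every MDP forms an on-policy bilinear class of dimension $O(\log K)$, and every algorithm has $\EE[\Reg(K)]\ge\lfloor\sqrt K\rfloor/500$ on one of them. The objects $\mathrm{disc}_f$, $X_1$ and $W_1$ are bounded by $1$ and are common to the family.
\end{enumerate}
\end{theorem}

For $H=1$, realizability implies Bellman completeness, so assuming completeness would not remove these lower bounds. The $V$-type Bellman rank is at most $1$ when $H=1$, so part (b) also shows that Theorem~\ref{thm:rank} is specific to the $Q$-type rank.

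\section{Proof of the Main Results}\label{sec:proof}

This section proves Theorem~\ref{thm:rank}. The supporting lemmas are proved in Appendix~\ref{app:lemmas}, and the other theorems in Appendix~\ref{app:main}.

\subsection{Proof of Theorem~\ref{thm:rank}}

Fix a pair $(z,\mu)$ of either kind allowed in the theorem. We proceed in three steps.

\medskip\noindent\textbf{Step 1: Restriction to the episodes of disagreement}

For $f,g,u\in\cF$ define
\[
\Gamma_{f,g}(u)=\EE_f[R+C_u]-\EE_g[R+C_u].
\]
Telescoping gives $R+C_u=V_1^u(s_1)-\sum_h\zeta_h^u$ on every trajectory. Taking expectations, and using $\cE_h(\cdot,Q^*)=0$ and $G(f,f)=G(g,g)=0$, we obtain
\begin{gather}
G(f,Q^*)=J^*-J(f),\label{eq:regret}\\
\Gamma_{f,g}(u)=\sum_{h=1}^H\big(\cE_h(g,u)-\cE_h(f,u)\big),\qquad\Gamma_{f,g}(Q^*)=0,\label{eq:rows}\\
\Gamma_{f,g}(g)-\Gamma_{f,g}(f)=G(f,g)+G(g,f).\label{eq:witness}
\end{gather}
By \eqref{eq:witness}, if $g$ attributes a large regret to $\pi_f$, then measuring $\Gamma_{f,g}$ refutes $f$ or $g$. The next lemma says that only the episodes of disagreement matter for this measurement, and that a gap makes them rare.

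\begin{lemma}\label{lem:couple}
The function $p$ is symmetric and satisfies the triangle inequality. For all $f,g\in\cF$:
\begin{enumerate}
\item[(a)] $\EE_f[Y]-\EE_g[Y]=\EE_f[I_{f,g}Y]-\EE_g[I_{f,g}Y]$ for every bounded function $Y$ of the trajectory. If $Y\in[0,b]$, this difference is at most $b\,p(f,g)$ in absolute value.
\item[(b)] $p(f,g)\le2\mu(z)+\big(G(f,Q^*)+G(g,Q^*)\big)/z$ for every $z\in(0,\infty]$.
\item[(c)] If $\cF$ is $\Delta$-separated, then $p(f,g)\le\big(G(f,g)+G(g,f)\big)/\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
There is an event $\Omega$ of probability at least $1-\delta$ on which the following hold for all $u\in\cF$. After $t$ episodes of any probe of $\pi_f$,
\begin{equation}\label{eq:probe}
\tfrac12tG(f,u)-9B\le\sum_{i\le t}C_u(\tau_i)\le\tfrac32tG(f,u)+9B.
\end{equation}
After $t$ episodes of any duel between $f$ and $g$, with $p=p(f,g)$,
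\begin{gather}
\tfrac12tp-3\ell\le N_t\le\tfrac32tp+3\ell,\label{eq:count}\\
\Big|\sum_{i\le t}\sigma_iI_iR(\tau_i)-\tfrac t2\big(J(f)-J(g)\big)\Big|\le H\sqrt{2\ell tp}+2H\ell,\label{eq:R}\\
\Big|\sum_{i\le t}\sigma_iI_iC_u(\tau_i)-\tfrac t2\big(G(f,u)-G(g,u)\big)\Big|\le\sqrt{2Bt\max\{G(f,u),G(g,u)\}}+8B.\label{eq:C}
\end{gather}
\end{lemma}

The event $\Omega$ does not depend on $z$. We work on it for the rest of this section.

\medskip\noindent\textbf{Step 2: The cost of one stage}

The probes are cheap, and they find a suitable pair.

\begin{lemma}\label{lem:probe}
A stage contains at most $2\ell$ probes. A probe of $\pi_f$ that has run for $t$ episodes satisfies $tG(f,u)\le56B$ for all $u\in\cV$. When the duel begins, $f,g\in\cV$ and
\[
G(f,g)\ge\gamma,\qquad\max\{G(f,u),G(g,u)\}\le20\gamma\quad\text{for all }u\in\cV.
\]
\end{lemma}

The following is the key technical lemma. Its second part is where we use the counting argument of \citet{he2021}.

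\begin{lemma}\label{lem:duel}
Suppose that $Q^*\in\cV$ when a duel begins.
\begin{enumerate}
\item[(a)] If the duel is completed, then $Q^*$ survives, and every survivor $u$ has $|\Gamma_{f,g}(u)|\le\gamma/(6\sqrt D)$.
\item[(b)] We have $p(f,g)\le2\mu+40\gamma/z$. If the duel runs for $t$ episodes, whether or not it is completed, then
\[
t\gamma\le60\kappa^2H^2\ell/z+4\kappa H\sqrt{\ell\mu t}+5\kappa^2B.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 3: The number of stages}

Each completed stage finds a function in the row space that is large at some $u\in\cV$ and small at all later survivors. The next lemma limits how often this can happen.

\begin{lemma}\label{lem:potential}
Let $x_1,\dots,x_m$ be real functions on $\cF$ that span a space of dimension at most $D$ and are bounded in absolute value by $X\ge1$. Suppose that $w_1,\dots,w_m\in\cF$ satisfy $|x_j(w_j)|\ge1/2$ for all $j$, and $|x_i(w_j)|\le1/(6\sqrt D)$ for all $i<j$. Then $m\le2D\log(6DX)$.
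\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:duel}(a) and induction, $Q^*$ is never removed. For the $j$-th completed stage let $x_j=\Gamma_{f,g}/\gamma$, with the values of $f,g,\gamma$ used in its duel. We check the hypotheses of Lemma~\ref{lem:potential}.

By \eqref{eq:rows}, each $x_j$ lies in the sum of the $H$ row spaces, which has dimension at most $D$. By \eqref{eq:witness} and Lemma~\ref{lem:probe}, some $w_j\in\{f,g\}$ has $|x_j(w_j)|\ge1/2$. This $w_j$ survived all earlier stages, so $|x_i(w_j)|\le1/(6\sqrt D)$ for $i<j$. Finally, $R+C_u\in[0,2H^2]$ and $\gamma\ge6H^2/K$. Lemmas~\ref{lem:couple}(a) and~\ref{lem:duel}(b) therefore give, for all $u\in\cF$,
\[
|x_j(u)|\le2H^2p(f,g)/\gamma\le\mu K+80H^2/z.
\]
Hence at most $2D\iota$ stages are completed, and at most $3D\iota$ are begun.

By \eqref{eq:regret} and Lemma~\ref{lem:probe} with $u=Q^*$, the probes of one stage have total regret at most $112\ell B$, and a duel of length $t$ has regret at most $20t\gamma$. The duel lengths sum to at most $K$, so their square roots sum to at most $\sqrt{3D\iota K}$. Lemma~\ref{lem:duel}(b) now yields
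\[
\Reg(K)\le3D\iota\Big(112\ell B+\frac{1200\kappa^2H^2\ell}{z}+100\kappa^2B\Big)+80\kappa H\sqrt{3D\iota\ell\mu K}.
\]
Substituting the values of $\kappa$, $B$ and $D$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of the Key Technical Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
(a) Let $t$ be the length of the duel and let $u\in\cV$. We add \eqref{eq:R} and \eqref{eq:C} and multiply by two. We bound the maximum in \eqref{eq:C} by $20\gamma$ using Lemma~\ref{lem:probe}, and we use $tp\le2N_t+6\ell$ from \eqref{eq:count}. Since $H\ell\le B$,
\begin{align*}
|Z(u)-t\Gamma_{f,g}(u)|&\le2\sqrt{40Bt\gamma}+16B+4H\sqrt{\ell N_t}+(4+2\sqrt{12})H\ell\\
&\le13\sqrt{Bt\gamma}+27B+4H\sqrt{\ell N_t}\\
&\le\Big(\frac{13}\kappa+\frac{27}{\kappa^2}+\frac4\kappa\Big)t\gamma\le\frac{18t\gamma}{\kappa}.
\end{align*}
The third inequality is the stopping rule, and the last uses $\kappa\ge27$. As $\Gamma_{f,g}(Q^*)=0$, the function $Q^*$ passes the test. Any $u$ that passes has $|\Gamma_{f,g}(u)|\le36\gamma/\kappa=\gamma/(6\sqrt D)$.

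(b) The functions $f$, $g$ and $Q^*$ all lie in $\cV$. So Lemma~\ref{lem:probe} and Lemma~\ref{lem:couple}(b) or (c) give $p(f,g)\le2\mu+40\gamma/z$.

Put $y=(t-1)\gamma$ and $N_0=0$. We compare $y$ with the number of disagreements in two ways. By \eqref{eq:count} and the bound on $p(f,g)$,
\[
N_{t-1}\le3\mu t+60y/z+3\ell .
\]
On the other hand, either $t=1$ or the stopping rule failed at time $t-1$. In both cases
\[
y\le\kappa^2B+\kappa H\sqrt{\ell N_{t-1}}.
\]
Combining the two and using $\sqrt3\kappa H\ell\le\kappa^2B$, we get
\[
y\le\kappa H\sqrt{60\ell/z}\,\sqrt y+\kappa H\sqrt{3\ell\mu t}+2\kappa^2B.
\]
An inequality $y\le a\sqrt y+b$ implies $y\le a^2+2b$. The claim follows because $t\gamma=y+\gamma$ and $\gamma\le G(f,g)\le H^2\le B$.
\end{proof}

\section{Conclusion}

A sub-optimality gap gives logarithmic regret under low $Q$-type Bellman rank and realizability, provided that optimal actions are unique or the gap is known. Under low Bellman eluder dimension the best possible rate is $K^{1/4}$, and in bilinear classes the regret can remain of order $\sqrt K$. Our algorithms search over $\cF$ and are not computationally efficient, and they rely on initial states having a fixed distribution. We have not determined the optimal powers of $d$ and $H$, or whether Theorem~\ref{thm:be} holds for an unknown gap with unique optimal actions.

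\appendix

\section{Additional Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:ties}}

\begin{proof}
Let $N=\lfloor K^{1/3}\rfloor\ge128$ and $\epsilon=1/(4N)$. There is one initial state. Action $1$ there pays $1/2$ and leads to a state $\bot$, where both actions pay $0$. Action $2$ pays $0$ and leads to a uniformly random state $j\in[N]$. Unreachable pairs of a step and a state pay $0$ and lead to $\bot$. At step $2$, the rewards at state $j$ are Bernoulli with the following means.
\begin{center}
\begin{tabular}{lll}
\toprule
MDP & action $1$ & action $2$\\
\midrule
$M_0$ & $1/2+\epsilon$ & $1/4$\\
$M_i$, $i\in[N]$ & $1/2-\epsilon$ & $3/4-\epsilon$ if $j=i$, and $1/4$ otherwise\\
\bottomrule
\end{tabular}
\end{center}
In $M_0$, the initial action $2$ is better by $\epsilon$, and $\gap_{\min}=\epsilon$. In $M_i$ with $i\ge1$, both initial actions have value $1/2$, and $\gap_{\min}=1/4-\epsilon\ge1/8$. Let $\cF$ consist of the $N+1$ optimal action-value functions. The greedy policies for $i\ge1$ all go to $\bot$ and take action $1$ there. So in each MDP, each Bellman error matrix has at most two distinct rows.

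Write $\PP_i,\EE_i$ for the interaction with $M_i$. If $\EE_0[\Reg(K)]>\epsilon K/4$, we are done, because $\epsilon K/4\ge N/(64\epsilon)$. Suppose otherwise. By Markov's inequality, with $\PP_0$-probability at least $1/2$, the initial action $2$ is used in at least $K/2\ge N^2/64$ episodes.

If $\pi_k$ starts with action $2$, let $S_k\subseteq[N]$ be the set of states where it takes action $2$ at step $2$, and let $c_k=1+|S_k|$. Otherwise let $S_k=\emptyset$ and $c_k=0$. When $c_k>0$, the policy errs in $M_i$ at exactly $c_k-2\cdot\ind\{i\in S_k\}$ states of $[N]$. In all cases, its regret in $M_i$ is therefore at least
\begin{equation}\label{eq:tiecost}
\big(c_k-2\cdot\ind\{i\in S_k\}\big)/(8N).
\end{equation}
Let $T$ be the first episode with $\sum_{k\le T}c_k\ge N^2/64$, or $T=K$ if there is none. Then $\sum_{k\le T}c_k\le N^2/64+N+1\le N^2/32$. Define
\[
A_i=\Big\{\sum_{k\le T}c_k\ge\frac{N^2}{64}\ \text{ and }\ \sum_{k\le T}\ind\{i\in S_k\}\le\frac{N^2}{256}\Big\}.
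\]
At most $8$ indices violate the second condition. Hence $\frac1N\sum_i\PP_0(A_i)\ge\frac12(1-8/N)\ge15/32$.

We have $\mathrm{kl}(\frac12+\epsilon,\frac12-\epsilon)\le8\epsilon^2/(1-2\epsilon)\le2/(3N^2)$ and $\mathrm{kl}(\frac14,\frac34-\epsilon)\le2/3$. The relative entropy of episode $k$ under $M_0$ with respect to $M_i$, averaged over $i\in[N]$, is thus at most $2c_k/(3N^2)$. By Lemma~\ref{lem:info}, the average relative entropy of the first $T$ episodes is at most $1/48$. Pinsker's and Jensen's inequalities give
\[
\frac1N\sum_{i=1}^N\PP_i(A_i)\ge\frac{15}{32}-\sqrt{\frac1{96}}\ge\frac13.
\]
On $A_i$, the regret in $M_i$ is at least $N/1024$ by \eqref{eq:tiecost}. So some $M_i$, which has $\gap_{\min}\ge1/8$, has expected regret at least $N/3072$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:be}}

Call a phase \emph{valid} if, at its start, $Q^*\in\cV$ and $p(u,v)\le\rho$ for all $u,v\in\cV$. Call one pass through the inner loop a \emph{round}.

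\begin{lemma}\label{lem:anchor}
With probability at least $1-\delta$, the following hold in every valid phase, for all estimates that are computed before the $K$ episodes run out.
\begin{enumerate}
\item[(a)] $Q^*$ passes Line~\ref{line:filter}.
\item[(b)] Every $u$ that passes Line~\ref{line:filter} has $|\hat b_h(u)-\hat b_h(Q^*)-\cE_h(f^0,u)|\le\omega$ for all $h$.
\item[(c)] For each $v$ whose policy is run in a round, each $u\in\cV$ and each $h$, we have $|\hat\Phi_h(v,u)-\Phi_h(v,u)|\le\omega$ and $|\hat p(v,u)-p(v,u)|\le\rho/16$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
We work on the event of Lemma~\ref{lem:anchor}. The first phase is valid. We show that a valid phase is short and is followed by a valid phase. Since $n_0\ge1/\rho$, rounds occur only when $\rho\ge1/K$.

\emph{Each mark records a large relative error.} Consider a round that places a mark. By Lemma~\ref{lem:anchor}(c), $p(f,g)\ge\rho/8$. By \eqref{eq:rows}, \eqref{eq:witness} and Lemma~\ref{lem:couple}(c),
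\[
\sum_h\big(\Phi_h(g,g)-\Phi_h(f,g)-\Phi_h(g,f)+\Phi_h(f,f)\big)=G(f,g)+G(g,f)\ge\frac{\Delta\rho}8 .
\]
One of these $4H$ terms has absolute value at least $\Delta\rho/(32H)=12.5\sqrt d\,\omega$. So the selected triple satisfies
\begin{equation}\label{eq:mark}
|\Phi_h(v,w)|\ge12.5\sqrt d\,\omega-2\omega .
\end{equation}

\emph{$Q^*$ survives.} It passes Line~\ref{line:filter} by Lemma~\ref{lem:anchor}(a). It passes Line~\ref{line:test} because $\Phi_h(\cdot,Q^*)=0$. Suppose that it is removed in Line~\ref{line:bin}. Then, for some $h$, the bin $\bin_h(Q^*)$ received $d+1$ marks, from triples $(h,v^1,w^1),\dots,(h,v^{d+1},w^{d+1})$ in this order.

Each $w^j$ shares this bin with $Q^*$, so $|\cE_h(f^0,w^j)|\le2\omega$ by Lemma~\ref{lem:anchor}(b). For $i<j$, the function $w^j$ passed Line~\ref{line:test} in the round of mark $i$, so $|\Phi_h(v^i,w^j)|\le2\omega$. Together with \eqref{eq:mark}, this gives
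\[
\sum_{i<j}\cE_h(v^i,w^j)^2\le16d\omega^2,\qquad|\cE_h(v^j,w^j)|\ge12.5\sqrt d\,\omega-4\omega>4\sqrt d\,\omega .
\]
This is a sequence of length $d+1$ as in Definition~\ref{def:be}, with $\epsilon'=4\sqrt d\,\omega=\Delta\rho/(100H)\ge\Delta/(100HK)$. It contradicts Assumption~\ref{as:be}.

\emph{The next phase is valid.} When the phase ends, $p(f,u)\le\rho/4$ for all $u\in\cV$. The triangle inequality gives $p(u,v)\le\rho/2$ for all $u,v\in\cV$.

\emph{Length and regret.} After Line~\ref{line:filter}, at most $H(2\rho^{-1/3}+2)\le4H\rho^{-1/3}$ bins are occupied. A bin is emptied at its $(d+1)$-st mark, and every round except the last places a mark. So there are at most $9dH\rho^{-1/3}$ rounds, and the phase lasts at most
\[
n_0+18dH\rho^{-1/3}n_1\le\Lambda\rho^{-4/3}\quad\text{episodes},\qquad\text{where }\Lambda=Cd^2H^5L'/\Delta^2 .
\]
By Lemma~\ref{lem:couple}(a) with $Y=R$, each of these episodes has regret at most $H\rho$. For any $\rho_0>0$, summing a geometric series shows that the phases with $\rho\ge\rho_0$ cost at most $5H\Lambda\rho_0^{-1/3}$. All other episodes together cost at most $HK\rho_0$. The choice $\rho_0=(\Lambda/K)^{3/4}$ gives $\Reg(K)\le6H\Lambda^{3/4}K^{1/4}$.
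\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use one construction. Let $2\le N\le\sqrt K$ and $\epsilon=N/(4K)$, so that $N\epsilon\le1/4$. The states are $[N]\cup Y$, for a finite nonempty set $Y$ disjoint from $[N]$. Each $j\in[N]$ has initial probability $\epsilon$, and the remaining mass is uniform on $Y$. Let $b_0,\dots,b_N$ be functions on $Y$ with $b_0=0$ and $|b_i|\le1/(2\sqrt K)$. For $i=0,\dots,N$, $j\in[N]$ and $y\in Y$, set
\[
f^i(j,1)=\tfrac12,\qquad f^i(j,2)=\tfrac14+\tfrac12\ind\{j=i\},\qquad f^i(y,1)=\tfrac12+b_i(y),\qquad f^i(y,2)=0 .
\]
Let $\cF=\{f^0,\dots,f^N\}$, and let $M_i$ have Bernoulli rewards with means $f^i$. Optimal actions are unique and $\gap_{\min}=1/4$. The functions $b_i$ are too small to help the agent, as the next lemma shows, but they will be large enough to create the required structure.

\begin{lemma}\label{lem:needle}
Every algorithm has $\EE[\Reg(K)]\ge N/500$ on some $M_i$.
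\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar b_i$ be the average of $b_i$ over $Y$. In $M_k$, direct calculation gives
\begin{equation}\label{eq:matrix}
\cE_1(f^j,f^i)=(1-N\epsilon)(\bar b_i-\bar b_k)+\tfrac\epsilon2\big(\ind\{j=i\neq0\}-\ind\{j=k\ne0\}\big).
\end{equation}

(a) Take $N=\lfloor K^{1/4}\rfloor$, $|Y|=1$ and $b_i=i\epsilon/(1-N\epsilon)$. Then $0\le b_i\le N^2/(3K)\le1/(2\sqrt K)$. By \eqref{eq:matrix}, for all $i$ and $j$,
\[
\tfrac12\epsilon|i-k|\le|\cE_1(f^j,f^i)|\le\tfrac32\epsilon|i-k|.
\]
So the entries of any one column agree in absolute value up to a factor $3$. For a sequence of length $n$ as in Definition~\ref{def:be}, the condition at the last index then forces $(n-1)/9<1$. Hence $n\le9$, and Lemma~\ref{lem:needle} gives the regret bound.

(b) Take $N=\lfloor\sqrt K\rfloor$ and $m=\lceil16\log N\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm1\}^m$ have inner product above $m/2$ with probability at most $e^{-m/8}\le N^{-2}$. So there exist $N$ sign vectors with all pairwise inner products at most $m/2$. Append to each vector its negative, and index the coordinates by a set $Y$ of size $d=2m$. We obtain $v_1,\dots,v_N\in\{\pm1\}^Y$, each with coordinate sum zero, such that $\langle v_i,v_k\rangle\le d/2$ for $i\ne k$. Put $v_0=0$ and $b_i=2\epsilon v_i$, so that $|b_i|\le1/(2\sqrt K)$ and $\bar b_i=0$. Define
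\[
\mathrm{disc}_{f^j}(s,a,r;u)=\ind\{s\in Y\}\,v_j(s)\big(u(s,a)-r\big),\qquad
X_1(f^j)=\frac{v_j}{\sqrt d},\qquad W_1(f^i)=\frac{2\epsilon(1-N\epsilon)v_i}{\sqrt d}.
\]
In $M_k$, the mean of $\mathrm{disc}_{f^j}(\cdot\,;f^i)$ under $\pi_{f^j}$ equals $\langle W_1(f^i)-W_1(f^k),X_1(f^j)\rangle$. This is the second requirement of Definition~\ref{def:bilinear}. For the first, \eqref{eq:matrix} shows that $|\cE_1(f^i,f^i)|$ is $0$ if $i\in\{0,k\}$ and is $\epsilon/2$ otherwise. In the latter case,
\[
\langle W_1(f^i)-W_1(f^k),X_1(f^i)\rangle\ge2\epsilon\cdot\tfrac34\cdot\tfrac12\ge\tfrac\epsilon2 .
\]
Lemma~\ref{lem:needle} again gives the regret bound.
\end{proof}

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:couple}}
\begin{proof}
Couple the trajectories of $\pi_f$ and $\pi_g$ so that they coincide until the first pair $(h,s_h)$ at which the policies choose different actions. Whether such a pair occurs, and which pair it is, are then the same in both trajectories. On $\{I_{f,g}=0\}$ the whole trajectories coincide. This proves symmetry and the identity in (a). If $Y\in[0,b]$, both terms on the right of that identity lie in $[0,b\,p(f,g)]$, which completes (a).

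By (a), the total variation distance between $\PP_f$ and $\PP_g$ is at most $p(f,g)$. The event that some action differs from that of $\pi_g$ has probability $p(f,g)$ under $\PP_f$ and $0$ under $\PP_g$. So $p$ equals the total variation distance and satisfies the triangle inequality.

For (b), couple $\pi_f$ with $\pi^*$, and consider the gap of the action of $\pi_f$ at the first disagreement. If it is below $z$, then the trajectory of $\pi^*$ lies in the event defining $\mu(z)$. Otherwise the trajectory of $\pi_f$ has $C_{Q^*}\ge z$. By Markov's inequality, $p(f,Q^*)\le\mu(z)+G(f,Q^*)/z$. The same holds for $g$, and the triangle inequality gives (b).

For (c), let $a\neq a'$ be the actions of $\pi_f$ and $\pi_g$ at their first disagreement $(h,s)$. If $\gap^g_h(s,a)$ and $\gap_h^f(s,a')$ were both zero, the tie-breaking rule would give $a'\le a$ and $a\le a'$. So their sum is at least $\Delta$. In the coupling, $C_g$ of the trajectory of $\pi_f$ plus $C_f$ of the trajectory of $\pi_g$ is therefore at least $\Delta I_{f,g}$. Taking expectations gives (c).
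\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Fix $k,t\in[K]$ and condition on the past at the start of episode $k$. If a probe or duel starts there, its policies are determined. Extend it by fictitious episodes if necessary, so that it gives $t$ i.i.d.\ samples. Let $u$ range over a $1/K$-cover of $\cF$ of size $\cN$, with values in $[0,H]$. We apply Lemma~\ref{lem:bern} to the following variables, whose means in a duel are given by Lemma~\ref{lem:couple}(a).
\begin{center}
\begin{tabular}{lllll}
\toprule
Variable & Mean & Bound & Second moment at most & Level $x$\\
\midrule
$C_u$ (probe) & $G(f,u)$ & $H^2$ & $H^2G(f,u)$ & $L$\\
$\sigma IC_u$ & $(G(f,u)-G(g,u))/2$ & $H^2$ & $H^2\max\{G(f,u),G(g,u)\}$ & $L$\\
$\sigma IR$ & $(J(f)-J(g))/2$ & $H$ & $H^2p$ & $\ell$\\
$I$ & $p$ & $1$ & $p$ & $\ell$\\
\bottomrule
\end{tabular}
\end{center}
The total failure probability is at most $K^2(2\cN e^{-L}+4e^{-\ell})=\delta$. The third row gives \eqref{eq:R}. The fourth gives \eqref{eq:count}, since $\sqrt{2\ell tp}\le tp/2+\ell$.

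The first two rows bound the deviation by $\sqrt{2Bt\bar G}+2B$, where $\bar G$ is $G(f,u)$ or the maximum, respectively. Passing from a cover point to a function within $1/K$ of it changes $C_u$ by at most $2H/K$ on every trajectory. The deviation then changes by at most $4H$, and the square root by at most $2\sqrt{BH}$. These changes sum to at most $6B$. So the deviation is at most $\sqrt{2Bt\bar G}+8B$ for all $u\in\cF$. For a duel this is \eqref{eq:C}. For a probe it gives \eqref{eq:probe}, since $\sqrt{2Bt\bar G}\le t\bar G/2+B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
The positive integer $n$ starts at no more than $K$ and is at least halved at each update. So a stage has at most $\log_2K+2\le2\ell$ probes.

Before the latest episode of a probe, all sums $\sum_iC_u(\tau_i)$ with $u\in\cV$ were below $18B$. After it, they are at most $18B+H^2\le19B$. By \eqref{eq:probe}, $tG(f,u)\le56B$.

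When the duel begins, a probe of $\pi_f$ has returned $(g,n)$, and both functions were taken from $\cV$. By \eqref{eq:probe}, $18B\le\frac32nG(f,g)+9B$, that is, $G(f,g)\ge6B/n=\gamma$. Also $G(f,u)\le56B/n\le20\gamma$ for $u\in\cV$. Each episode adds at most $B$ to the sum, so $n\ge18$, and hence $\lfloor n/2\rfloor\ge9n/19$. The last probe ran $\pi_g$ for $\lfloor n/2\rfloor$ episodes. Therefore $G(g,u)\le56\cdot\frac{19}9\cdot B/n\le20\gamma$ for $u\in\cV$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
Among $x_1,\dots,x_m$, choose a basis of their span whose determinant, in any fixed coordinates, has the largest absolute value. This is a barycentric spanner \citep{awerbuch2008}: by Cramer's rule, each $x_j$ has coefficients in $[-1,1]$ in this basis. Let $a_j$ be its coefficient vector, and let $y_j$ list the values of the basis functions at $w_j$. Pad both with zeros to lie in $\RR^D$. Then
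\[
x_i(w_j)=\langle a_i,y_j\rangle,\qquad\|a_j\|_2^2\le D,\qquad\|y_j\|_2^2\le DX^2 .
\]
Let $\Sigma_0$ be $(6DX)^{-2}$ times the identity, and let $\Sigma_j=(D\Sigma_{j-1}+a_ja_j^\top)/(D+1)$. The matrix $\Sigma_{j-1}$ is a convex combination of $\Sigma_0$ and the $a_ia_i^\top$ with $i<j$. Hence $y_j^\top\Sigma_{j-1}y_j\le1/(36D)$. Since $\langle a_j,y_j\rangle^2\ge1/4$, the Cauchy--Schwarz inequality gives $a_j^\top\Sigma_{j-1}^{-1}a_j\ge9D$. Thus
\[
\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=\Big(\frac D{D+1}\Big)^D\Big(1+\frac{a_j^\top\Sigma_{j-1}^{-1}a_j}D\Big)\ge\frac{10}e\ge e .
\]
The trace of $\Sigma_m$ is at most $D$, so $\det\Sigma_m\le1$. It follows that $e^m(6DX)^{-2D}\le1$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:anchor}}
\begin{proof}
Given the past, a block of episodes has a fixed policy and a fixed length. There are at most $K$ starting times. For each block, we apply Lemma~\ref{lem:bern} with $x=L'$ to each variable appearing below, for all choices of its indices in $[H]$ and $\cF$, using its true second moment. This involves at most $4H|\cF|^2$ variables per block, so all the inequalities hold with probability at least $1-\delta$.

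Consider a valid phase. Since $n_0\ge n_1$ and $\omega\le\rho/400$, we have $6L'/n_0\le\rho$. Moreover, in any block, the average of a variable bounded by $2H$ deviates from its mean by at most
\begin{equation}\label{eq:dev}
\omega/2\ \text{ if its second moment is at most }4H^2\rho,\qquad\omega\ \text{ if it is at most }144H^2\rho .
\end{equation}

\emph{Part (c).} For $v$ in the set $\cV$ at the start of the phase, $p(v,f^0)\le\rho$. So $I_{v,f^0}\zeta_h^u$ is bounded by $2H$ and has second moment at most $4H^2\rho$, under both $\pi_v$ and $\pi_{f^0}$. By Lemma~\ref{lem:couple}(a), its two means differ by $\Phi_h(v,u)$. The variable $I_{v,u}$ has second moment at most $\rho$. Both claims follow from \eqref{eq:dev}.

\emph{Part (a).} The variable $\zeta_h^{Q^*}$ is centered and bounded by $2H$, so
\[
|\hat b_h(Q^*)|\le\sqrt{8H^2L'/n_0}+4HL'/n_0\le\omega\rho^{-1/3}.
\]
For the loss, let $q_h=Q_h^{\pi_{f^0}}$ and $R_h=\sum_{h'\ge h}r_{h'}$, so that $q_h(s_h,a_h)=\EE_{f^0}[R_h\mid s_h,a_h]$. Let $\|\cdot\|$ be the norm of $L^2(\PP_{f^0})$, with step-$h$ functions evaluated at $(s_h,a_h)$. The variable $\xi_u=(u_h-R_h)^2-(q_h-R_h)^2$ is bounded by $H^2$. Its mean is $\|u_h-q_h\|^2$, and its second moment is at most $4H^2\|u_h-q_h\|^2$. Lemma~\ref{lem:bern} and the inequality $\sqrt{8ab}\le a/2+4b$ give
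\begin{equation}\label{eq:ls}
\tfrac12\|u_h-q_h\|^2-H^2\rho\le\hat\EE_0[\xi_u]\le\tfrac32\|u_h-q_h\|^2+H^2\rho .
\end{equation}
Next, $0\le Q_h^*-q_h\le H$, and the mean of $Q_h^*-q_h$ under $\pi_{f^0}$ is $\EE_{f^0}\sum_{h'>h}\gap_{h'}(s_{h'},a_{h'})$. By \eqref{eq:regret} and Lemma~\ref{lem:couple}(a), this mean is at most $J^*-J(f^0)\le H\rho$. Hence $\|Q_h^*-q_h\|^2\le H^2\rho$. By \eqref{eq:ls}, $\hat\EE_0[\xi_{Q^*}]\le2.5H^2\rho$, while $\hat\EE_0[\xi_u]\ge-H^2\rho$ for all $u$. So $Q^*$ passes the loss test.

\emph{Part (b).} If $u$ passes Line~\ref{line:filter}, then $\hat\EE_0[\xi_u]\le6.5H^2\rho$. By \eqref{eq:ls}, $\|u_h-q_h\|^2\le15H^2\rho$, and so $\|u_h-Q_h^*\|\le5H\sqrt\rho$ for every $h$. Now
\[
\zeta_h^u-\zeta_h^{Q^*}=(u_h-Q_h^*)(s_h,a_h)-(V^u_{h+1}-V^*_{h+1})(s_{h+1}).
\]
The last term vanishes when $h=H$. For $h<H$, it equals $(u_{h+1}-Q^*_{h+1})(s_{h+1},a_{h+1})$ unless $\pi_u$ or $\pi^*$ disagrees with $\pi_{f^0}$ on the trajectory. That exception has probability at most $2\rho$, and the term is always at most $H$ in absolute value. Therefore
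\[
\|\zeta_h^u-\zeta_h^{Q^*}\|\le(5+5+\sqrt2)H\sqrt\rho\le12H\sqrt\rho .
\]
This variable is bounded by $2H$ and has mean $\cE_h(f^0,u)$. The claim follows from \eqref{eq:dev}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:needle}}
\begin{proof}
Write $\PP_i,\EE_i$ for the interaction with $M_i$. Let $T_j$ count the plays of action $2$ at state $j\in[N]$. Then $\EE_0[\Reg(K)]\ge\frac14\sum_j\EE_0[T_j]$. If this regret exceeds $N/4$, we are done. Otherwise some $i\in[N]$ has $\EE_0[T_i]\le1$. For $|b|\le1/(2\sqrt K)$ we have $\mathrm{kl}(\frac12,\frac12+b)=-\frac12\log(1-4b^2)\le1/K$. By Lemma~\ref{lem:info},
\[
\mathrm{KL}(\PP_0\|\PP_i)\le\mathrm{kl}(\tfrac14,\tfrac34)\,\EE_0[T_i]+1\le2 .
\]
Hence, for each episode $k$,
\[
\PP_0(\pi_k\text{ takes action $2$ at }i)+\PP_i(\pi_k\text{ takes action $1$ at }i)\ge e^{-2}/2 .
\]
Each of these two events costs regret at least $\epsilon/4$ in its MDP. Summing over $k$ gives
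\[
\EE_0[\Reg(K)]+\EE_i[\Reg(K)]\ge\frac{K\epsilon}{8e^2}=\frac N{32e^2}\ge\frac N{250}.\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Bernstein's inequality; see \citealp{boucheron2013}]\label{lem:bern}
Let $Y_1,\dots,Y_t$ be i.i.d.\ with $|Y_i|\le b$ and $\EE[Y_i^2]\le v$. For every $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_{i=1}^t(Y_i-\EE Y_i)\Big|\le\sqrt{2tvx}+2bx .
\]
\end{lemma}

\begin{lemma}[See \citealp{lattimore2020}, Chapters 14 and 15]\label{lem:info}
Let $T$ be a bounded stopping time, and let $\PP,\PP'$ be the laws of the first $T$ episodes of one algorithm in two MDPs. Then $\mathrm{KL}(\PP\|\PP')=\EE_{\PP}\sum_{k\le T}\mathrm{KL}_k$, where $\mathrm{KL}_k$ is the relative entropy between the two laws of one episode under $\pi_k$. For every event $A$, the Pinsker and Bretagnolle--Huber inequalities state that
\[
|\PP(A)-\PP'(A)|\le\sqrt{\mathrm{KL}(\PP\|\PP')/2},\qquad\PP(A)+\PP'(A^c)\ge\tfrac12e^{-\mathrm{KL}(\PP\|\PP')}.
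\]
\end{lemma}

\end{document}
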